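\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\one}{\mathbf 1}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}

\title{Asymptotics of Dueling Q-learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that Q-learning with the dueling parametrization can fail to converge even when every state has its own parameters. On a ring of $20$ states, with two actions, uniform exploration and discount factor $\gamma=0.99$, the iterates almost surely have no limit. On a related problem with zero rewards they tend to infinity with positive probability. From the limit differential equation we obtain the exact worst-case discount factor at which the Bellman solution loses stability. It is smaller than one for every behavior policy, including $\varepsilon$-greedy exploration. In the other direction, with visit-count learning rates the algorithm converges on every problem if the fraction of each update that is shared with the other actions is below $\frac12\sqrt{1-\gamma}$, and this order is optimal. The same estimate gives a new convergence criterion for Q-learning with infinitely wide neural networks.
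\end{abstract}

\section{Introduction}

The dueling architecture of Wang et al.\ \cite{Wang} is a standard component of deep reinforcement learning agents such as Rainbow \cite{Rainbow}. It writes the value of an action as the sum of a state value and an advantage. A transition observed under one action then changes the estimates of all the actions at that state, which often speeds up learning.

A basic mathematical question about this method has remained open. Q-learning with a lookup table converges in every finite Markov decision problem and for every discount factor $\gamma<1$ \cite{WatkinsDayan,Tsitsiklis}. Is the same true of dueling Q-learning when the state values and the advantages are stored in lookup tables? In that setting there is no approximation error and no generalization between states.

Several recent papers study this and related tabular algorithms. Tang et al.\ \cite{Tang} prove convergence of VA-learning, which uses different targets. Daley et al.\ \cite{Daley} began the analysis of tabular dueling Q-learning and introduced a regularized version. Nagarajan et al.\ \cite{Nagarajan} study the acceleration obtained by sharing values across actions, and Saha et al.\ \cite{Saha} obtain convergence guarantees by adding an importance-weighted correction. The closest work is that of Lee \cite{Lee}. It identifies the two different gains that the unregularized update applies to the mean over actions and to the deviations from that mean, and it derives convergence guarantees from a switching linear system. To our knowledge, it was not known whether convergence holds unconditionally.

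We show that it does not. Our starting point is the work of Sirignano and Spiliopoulos \cite{SS} on Q-learning with wide neural networks. They eliminate the parameters and arrive at an ordinary differential equation (ODE) in which the architecture appears only as a positive definite matrix multiplying the Bellman residual. They point out that the classical convergence proofs stop working once this matrix is not diagonal. A dueling table leads to an ODE of the same form. Its matrix is not diagonal either, but it is simple enough to be analyzed exactly.

We first find the discount factor at which the Bellman solution becomes unstable in the worst case, and we prove that beyond it the stochastic algorithm can converge with probability zero. With uniform exploration the threshold is about $0.959$ for two actions and $0.745$ for eighteen, and it tends to $1/\sqrt2$ as the number of actions grows. We also show that the iterates need not stay bounded.

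We then ask how much sharing is safe. Let $\tau$ be the fraction of an update that goes to the actions that were not taken. The usual maximum norm argument needs $\tau$ to be of order $1-\gamma$. We prove global convergence for $\tau$ of order $\sqrt{1-\gamma}$, which our counterexamples show to be the correct order. This part of the analysis applies to arbitrary matrices, so it also yields a result on the neural network ODE of \cite{SS}.

Section \ref{S:Alg} describes the algorithm and Section \ref{S:Main} states the main theorems. Section \ref{S:NN} gives the application to neural networks. The passage to the limit ODE is justified in Section \ref{S:ODE}. The stability threshold, divergence to infinity and global convergence are proven in Sections \ref{S:Threshold}, \ref{S:Infinity} and \ref{S:Global}. Section \ref{S:Conclusion} lists what remains open.

\section{Dueling Q-learning Algorithm}\label{S:Alg}

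\subsection{The Markov decision problem}

The state space $\mathcal X$ is finite, the action space is $\mathcal A=\{1,\dots,K\}$ with $K\ge2$, and $\gamma\in(0,1)$. A pair $\zeta=(x,a)$ yields the reward $r(\zeta)$ and leads to $x'\in\mathcal X\cup\{\dagger\}$ with probability $p(x'|\zeta)$. The symbol $\dagger$ marks the end of an episode, and all value functions vanish there. Among our examples, only the one in Theorem \ref{T:Infinity} uses it. We write $\norm{\cdot}$ for the maximum norm. The Bellman operator
\[
(\mathcal TQ)(\zeta)=r(\zeta)+\gamma\sum_{x'\in\mathcal X}p(x'|\zeta)\max_{a'}Q(x',a')
\]
is a $\gamma$-contraction in this norm. Its fixed point is denoted by $Q^*$.

\subsection{The dueling update}

The dueling table has parameters $\theta=(v,u)$ and output
\[
Q(x,a;\theta)=v(x)+u(x,a)-\frac1K\sum_{a'}u(x,a').
\]
After a transition from $\zeta_k=(x_k,a_k)$ to $x_k'$, the parameters are updated by
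\[
\theta_{k+1}=\theta_k+\alpha_k\Big(r(\zeta_k)+\gamma\max_{a'}Q(x_k',a';\theta_k)-Q(\zeta_k;\theta_k)\Big)\nabla_\theta Q(\zeta_k;\theta_k).
\]
As in \cite{SS}, we follow the output $Q_k=Q(\cdot\,;\theta_k)$ and introduce the matrix $A_{\zeta,\zeta'}=\nabla_\theta Q(\zeta)\cdot\nabla_\theta Q(\zeta')$. Then
\begin{equation}\label{E:Alg}
Q_{k+1}(\zeta)=Q_k(\zeta)+\alpha_kA_{\zeta,\zeta_k}\Big(r(\zeta_k)+\gamma\max_{a'}Q_k(x_k',a')-Q_k(\zeta_k)\Big),
\end{equation}
where $A_{(x,a),(x',a')}=1_{\{x=x'\}}B_{a,a'}$ and
\begin{equation}\label{E:B}
B=I+c\one\one^\top,\qquad c=1-1/K.
\end{equation}
We call this the \emph{standard} dueling update. Other values of $c$ also occur. The uncentered model $Q=v+u$ has $c=1$, and giving $v$ its own learning rate produces any $c>-1/K$. Ordinary Q-learning has $c=0$. We therefore study (\ref{E:Alg}) for an arbitrary symmetric positive definite $K\times K$ matrix $B$. When $B=I+c\one\one^\top$ with $c>0$, we set
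\[
\kappa=1+Kc,\qquad \tau=\frac{(K-1)c}{1+Kc}.
\]
Thus $\tau$ is the shared fraction of the update. The standard update has $\kappa=K$ and $\tau=(1-1/K)^2$.

\subsection{The limit equation}

Let $d(\zeta)>0$ be the rate at which the pair $\zeta$ is updated, as specified below, and let $D=\diag(d)$. The limit ODE for (\ref{E:Alg}) is
\begin{equation}\label{E:ODE}
\dot h_t=AD(\mathcal Th_t-h_t).
\end{equation}
We denote its flow by $\Phi_t$. Two arguments in \cite{SS} use only that $A$ is positive definite, so they apply here. First, $Q^*$ is the only stationary point. Second, under uniform exploration the Lyapunov function $(h-Q^*)\cdot A^{-1}(h-Q^*)$ gives convergence for $\gamma<2/(1+K)$.

It has been known since Baird \cite{Baird} that temporal-difference methods can diverge with linear features that are rich enough to represent the solution. That example relies on specially chosen features shared by different states. Here the features are prescribed, and different states share nothing.

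\section{Main results}\label{S:Main}

Subsection \ref{SS:Negative} contains the negative results and Subsection \ref{SS:Positive} the positive ones. The following assumption is in force throughout.

\begin{assumption}\label{A:Main}\leavevmode
\begin{itemize}
\item Actions are drawn from a fixed behavior policy $b(a|x)>0$. The next state is $x_{k+1}=x_k'$, unless $x_k'=\dagger$, in which case it is drawn from a fixed restart distribution. The chain $\zeta_k$ is irreducible, with stationary distribution $\pi$.
\item The learning rates satisfy $2\alpha_k\max_{a,a'}|B_{a,a'}|<1$ and follow one of two rules.
\begin{itemize}
\item[(G)] \emph{Global clock.} The sequence $\alpha_k$ is deterministic and nonincreasing, with $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$. We set $\bar\alpha_k=\alpha_k$ and $d=\pi$.
\item[(L)] \emph{Local clocks.} $\alpha_k=\alpha/\#\{i\le k:\zeta_i=\zeta_k\}$. We set $\bar\alpha_k=\alpha/(k+1)$ and $d\equiv1$.
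\end{itemize}
\item $Q_0$ is independent of the trajectory and has a strictly positive density. Independent Gaussian parameters are an example.
\end{itemize}
\end{assumption}

Let $t_k=\sum_{i<k}\bar\alpha_i$ and $m(k,t)=\min\{m\ge k:t_m\ge t_k+t\}$. The next lemma is a version of the ODE method \cite{Benaim,Borkar}. We need its error bound to be uniform in the starting point, so we give a proof in Section \ref{S:ODE}.

\begin{lemma}\label{L:Track}
For almost every trajectory and every $T>0$, there is a sequence $e_k\to0$ such that, whatever the value of $Q_k$,
\[
\sup_{0\le t\le T}\norm{Q_{m(k,t)}-\Phi_t(Q_k)}\le e_k\big(\norm{Q_k}+\norm r\big).
\]
The same holds if the maxima in (\ref{E:Alg}) and (\ref{E:ODE}) are replaced by evaluation at a fixed action.
\end{lemma}

\subsection{Failure of convergence}\label{SS:Negative}

We begin with an explicit example.

\begin{theorem}\label{T:Ring}
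Let $\mathcal X=\mathbb Z_{20}$, $K=2$ and $\gamma=0.99$. Action $1$ moves from $x$ to $x+1$ with reward $1$, and action $2$ moves from $x$ to $x-1$ with reward $0$. Choose the actions uniformly at random and use the standard dueling update. Then, almost surely, $Q_k$ has no limit, and for infinitely many $k$ there is a state at which $Q_k$ strictly prefers the suboptimal action.
\end{theorem}

To state the general result, let $\mathsf d\in(0,\infty)^K$ be a vector of rates and let $a\in\mathcal A$. Define
\begin{equation}\label{E:Gamma}
G(s)=\big(sI+B\diag(\mathsf d)\big)^{-1}B\diag(\mathsf d),\qquad
\Gamma(\mathsf d,a)=\sup_{\omega\in\mathbb R}\sum_{a'}|G_{a,a'}(i\omega)|.
\end{equation}
The eigenvalues of $B\diag(\mathsf d)$ are positive, so $G$ has no poles in $\re s\ge0$. Multiplying $\mathsf d$ by a positive constant does not change $\Gamma$.

\begin{lemma}\label{L:Gamma}
\begin{enumerate}
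\item[(i)] If row $a$ of $B$ has a nonzero off-diagonal entry, then $\Gamma(\mathsf d,a)>1$ for every $\mathsf d$. Otherwise $\Gamma(\mathsf d,a)=1$.
\item[(ii)] Let $B=I+c\one\one^\top$ with $c>0$. Then $\Gamma(\mathsf d,a)\le\sqrt3$ for every $\mathsf d$. For equal rates,
\begin{equation}\label{E:GammaEqual}
\Gamma(\one,a)=\sup_{\omega\ge0}\frac{\sqrt{\kappa^2+(1+c)^2\omega^2}+(K-1)c\,\omega}{\sqrt{(1+\omega^2)(\kappa^2+\omega^2)}},
\qquad 1+\tfrac{16}{17}\tau^2\le\Gamma(\one,a)^2\le2.
\end{equation}
For the standard update, $\Gamma(\one,a)\to\sqrt2$ as $K\to\infty$.
\end{enumerate}
\end{lemma}

The number $1/\Gamma$ is the exact threshold for stability.

\begin{theorem}\label{T:Threshold}
\begin{enumerate}
\item[(i)] Suppose that each state has a unique optimal action $a^*(x)$, and that $\gamma\,\Gamma(d(x,\cdot),a^*(x))<1$ for all $x$. Then $Q^*$ is locally exponentially stable for (\ref{E:ODE}), and $Q_k\to Q^*$ with positive probability.
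\item[(ii)] Let $b$ be a positive probability vector on $\mathcal A$. Put $\mathsf d=b$ under (G) and $\mathsf d=\one$ under (L), and suppose that $\gamma\,\Gamma(\mathsf d,a)>1$. Then there is a deterministic Markov decision problem, with unique optimal action $a$ at every state, on which the behavior policy $b$ makes $Q^*$ linearly unstable, and on which $Q_k$ almost surely has no limit.
\item[(iii)] In (ii), take rule (G) and $b(a')=(1-\varepsilon)1_{\{a'=a\}}+\varepsilon/K$. Then $\Prob(Q_k\to Q^*)=0$ also when the actions are chosen $\varepsilon$-greedily with respect to the current iterate $Q_k$.
\end{enumerate}
\end{theorem}

By Lemma \ref{L:Gamma}(i), no non-diagonal $B$ gives an algorithm that converges on all discounted problems. Convergence guarantees for such updates must restrict the problem or the amount of sharing. This applies to the deterministic recursion with a constant step size $\alpha$ as well, since $|1+\alpha s|>1$ whenever $\re s>0$.

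\begin{remark}
The unstable range contains common hyperparameters. For the standard update with $K=18$ and $\varepsilon=0.1$, formula (\ref{E:G}) below gives $\sum_{a'}|G_{a,a'}(0.03\,i)|>1.018$. Hence part (iii) applies with $\gamma=0.99$.
\end{remark}

Instability of $Q^*$ does not rule out bounded oscillations, because the greedy actions change far from $Q^*$. The next theorem shows that boundedness can fail too.

\begin{theorem}\label{T:Infinity}
Consider the standard dueling update with $K=2$, uniform exploration and either learning rate rule. There are a discount factor $\gamma<1$ and an episodic problem with $21$ states and $r\equiv0$ such that
\[
\Prob\big(\norm{Q_k}\to\infty\big)>0.
\]
\end{theorem}

\subsection{Global convergence}\label{SS:Positive}

We say that the rates are \emph{balanced} if $d(x,a)$ does not depend on $a$. This holds under (L) for every behavior policy, and under (G) for uniform exploration.

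\begin{theorem}\label{T:Global}
Let $B=I+c\one\one^\top$ with $c>0$. Suppose that one of the following conditions holds.
\begin{enumerate}
\item[(i)] The rates are balanced and $\gamma\Lambda<1$, where
$\Lambda=1+2\big(1-\frac1K\big)\big(1-\frac1\kappa\big)\kappa^{-1/(\kappa-1)}$.
\item[(ii)] $\tau<\frac12\sqrt{(1-\gamma)\min d/\max d}$.
\item[(iii)] The rates are balanced and $\tau\le\frac1{64}\sqrt{(1-\gamma)/L}$, where $L=2+\log\frac1{1-\gamma}$.
\end{enumerate}
Then $Q^*$ is globally exponentially stable for (\ref{E:ODE}), and $Q_k\to Q^*$ almost surely from every initial value.
\end{theorem}

Since $\Lambda<3$, condition (i) covers every $\gamma\le1/3$, whatever the number of actions. For the standard update with balanced rates, the three bounds on $\gamma$ compare as follows, to three decimals.
\begin{center}
\begin{tabular}{l|cccc}
 & $K=2$ & $K=4$ & $K=18$ & $K\to\infty$\\ \hline
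$2/(1+K)$: convergence by the argument of \cite{SS} & 0.667 & 0.400 & 0.105 & 0\\
$1/\Lambda$: convergence by Theorem \ref{T:Global}(i) & 0.800 & 0.585 & 0.399 & $1/3$\\
$1/\Gamma$: exact threshold for stability & 0.959 & 0.860 & 0.745 & $1/\sqrt2$
\end{tabular}
\end{center}

Taken together, the positive and negative results determine the safe amount of sharing.

\begin{corollary}\label{C:Sharp}
Let $B=I+c\one\one^\top$ with $c>0$ and use rule (L). If $\tau<\frac12\sqrt{1-\gamma}$, then $Q_k\to Q^*$ almost surely on every problem. If $\tau>\frac3{2\gamma}\sqrt{1-\gamma}$, then there is a problem on which $Q_k$ almost surely has no limit. Under (G) with uniform exploration, the same holds with the first bound replaced by that of Theorem \ref{T:Global}(iii).
\end{corollary}

\begin{proof}
Convergence follows from Theorem \ref{T:Global}. If $\tau>\frac3{2\gamma}\sqrt{1-\gamma}$, then (\ref{E:GammaEqual}) gives
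$\gamma^2\Gamma^2>\gamma^2+2(1-\gamma)>1$, and Theorem \ref{T:Threshold}(ii) applies.
\end{proof}

\section{A by-product: Q-learning with neural networks}\label{S:NN}

For a single-layer network with $N$ hidden units and output scaled by $N^{-1/2}$, it is proven in \cite{SS} that Q-learning converges as $N\to\infty$ to (\ref{E:ODE}) with $d=\pi$. The matrix $A$ is then the limiting kernel of the network, and it couples different states. Theorem \ref{T:Global}(ii) is a special case of the following result, which covers that equation.

\begin{theorem}\label{T:General}
Let $A$ be any matrix indexed by $\mathcal X\times\mathcal A$ with positive diagonal. Set
\[
\eta=\max_\zeta\sum_{\zeta'\ne\zeta}\frac{|A_{\zeta,\zeta'}|}{A_{\zeta',\zeta'}},\qquad
\mu=\left((1-\gamma)\,\frac{\min_\zeta A_{\zeta,\zeta}d(\zeta)}{\max_\zeta A_{\zeta,\zeta}d(\zeta)}\right)^{1/2}.
\]
If $\eta<\mu/(2-\mu)$, then $Q^*$ is globally exponentially stable for (\ref{E:ODE}).
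\end{theorem}

Achiam, Knight and Abbeel \cite{Achiam} gave a diagonal dominance condition under which the corresponding update is a contraction. When $A_{\zeta,\zeta}d(\zeta)$ is constant, it bounds $\eta$ by $(1-\gamma)/(1+\gamma)=\mu^2/(2-\mu^2)$. Theorem \ref{T:General} replaces $\mu^2$ by $\mu$, which enlarges the admissible range more than tenfold at $\gamma=0.99$. The examples behind Corollary \ref{C:Sharp} show that the order $\sqrt{1-\gamma}$ cannot be improved among positive definite matrices.

\section{Proof of Convergence to the Limit Equation}\label{S:ODE}

From now on, $C$ denotes a finite constant whose value may vary.

\begin{proof}[Proof of Lemma \ref{L:Track}]
The chain $Y_k=(\zeta_k,x_k')$ is irreducible on the pairs $y=(\zeta,x')$ with $p(x'|\zeta)>0$. Let $P$ be its transition matrix and $\pi(y)=\pi(\zeta)p(x'|\zeta)$ its stationary distribution. For each $y$, choose $g$ with $g-Pg=1_y-\pi(y)$. Then
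\[
1_y(Y_k)-\pi(y)=\big[g(Y_{k+1})-Pg(Y_k)\big]+\big[g(Y_k)-g(Y_{k+1})\big].
\]
Multiply by $\bar\alpha_k$ and sum. The first bracket gives a martingale bounded in $L^2$, and the second gives a series that converges by summation by parts. So $\sum_k\bar\alpha_k(1_y(Y_k)-\pi(y))$ converges almost surely.

Put $\chi_y(t)=(\alpha_k/\bar\alpha_k)1_y(Y_k)$ for $t\in[t_k,t_{k+1})$, and $\bar\chi_y=d(\zeta)p(x'|\zeta)$. Under (L), the ergodic theorem shows that $\alpha_k/\bar\alpha_k\to1/\pi(\zeta)$ along the visits to $\zeta$. Under either rule, almost surely, the functions $\chi_y$ are therefore bounded and, for every $T$,
\[
\delta_k:=\max_y\sup_{t\le T}\Big|\int_{t_k}^{t_k+t}(\chi_y(s)-\bar\chi_y)\,ds\Big|\longrightarrow0 .
\]

Fix such a trajectory, and write (\ref{E:Alg}) as $Q_{k+1}=Q_k+\alpha_kH(Q_k,Y_k)$. The function $H(\cdot,y)$ is Lipschitz, $\norm{H(Q,y)}\le C(\norm Q+\norm r)$, and the right side of (\ref{E:ODE}) is $\sum_y\bar\chi_yH(h_t,y)$. Let $\bar Q_t$ be the piecewise linear path with $\bar Q_{t_m-t_k}=Q_m$ for $m\ge k$. Let $h_t=\Phi_t(Q_k)$ and $R=\norm{Q_k}+\norm r$. By Gronwall's inequality, both paths are bounded by $CR$ and are $CR$-Lipschitz on $[0,T+\bar\alpha_0]$. Hence, for $t\le T$,
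\[
\norm{\bar Q_t-h_t}\le C\int_0^t\norm{\bar Q_s-h_s}ds+C\bar\alpha_kR
+\sum_y\norm{\int_0^t(\chi_y(t_k+s)-\bar\chi_y)H(h_s,y)\,ds}.
\]
Integration by parts bounds the last sum by $C\delta_kR$. Also $\norm{Q_{m(k,t)}-\bar Q_t}\le C\bar\alpha_kR$. Gronwall's inequality now gives the claim with $e_k=C(\bar\alpha_k+\delta_k)$. The proof for a fixed action is identical.
\end{proof}

Given $T$ and a starting index $k_0$, we call $k_{j+1}=m(k_j,T)$ the \emph{window times}.

\begin{lemma}\label{L:Transfer}
\begin{enumerate}
\item[(i)] For a given trajectory, each step of (\ref{E:Alg}) is a bi-Lipschitz homeomorphism of $\mathbb R^{\mathcal X\times\mathcal A}$. The same holds with a fixed action in place of the maximum.
\item[(ii)] Suppose that, for some $T$, $\norm{\Phi_T(h)-Q^*}\le\frac12\norm{h-Q^*}$ for all $h$ in a ball centered at $Q^*$. Then $Q_k\to Q^*$ with positive probability. If the inequality holds for all $h$, then $Q_k\to Q^*$ almost surely from every initial value.
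\end{enumerate}
\end{lemma}

\begin{proof}
(i) A step is the identity plus a map with Lipschitz constant at most $2\alpha_k\max|B_{a,a'}|<1$.

(ii) Let $\rho_j=\norm{Q_{k_j}-Q^*}$. While $Q_{k_j}$ is in the ball, Lemma \ref{L:Track} gives
$\rho_{j+1}\le(\frac12+e_{k_j})\rho_j+Ce_{k_j}$.
So there is an index $j_0$, depending only on the trajectory, such that $\rho_j\to0$ whenever $Q_{k_{j_0}}$ lies in the ball. Lemma \ref{L:Track} then gives convergence of the iterates between window times. By (i), the values of $Q_0$ for which $Q_{k_{j_0}}$ lies in the open ball form a nonempty open set. This set has positive probability, and Fubini's theorem gives the first claim. In the global case the recursive bound holds without restriction.
\end{proof}

\section{Proof of the Stability Threshold}\label{S:Threshold}

Suppose that the optimal actions are unique. Near $Q^*$, the error $\phi=h-Q^*$ then solves the linear equation $\dot\phi=J\phi$, where
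\begin{equation}\label{E:J}
(J\phi)(x,\cdot)=B\diag(d(x,\cdot))\big(w(x,\cdot)-\phi(x,\cdot)\big),\qquad
w(\zeta)=\gamma\sum_{x'\in\mathcal X}p(x'|\zeta)\phi(x',a^*(x')).
\end{equation}
Each state acts as a linear filter from the targets $w(x,\cdot)$ to the estimates $\phi(x,\cdot)$. Its transfer function $G^x$ is (\ref{E:Gamma}) with $\mathsf d=d(x,\cdot)$. For $\re s\ge0$,
\begin{equation}\label{E:Eigen}
J\phi=s\phi\quad\Longleftrightarrow\quad\phi(x,\cdot)=G^x(s)\,w(x,\cdot)\ \text{ for all }x.
\end{equation}
Stability will follow from a small-gain argument in the tradition of \cite{Zames}. Instability will follow because a ring can supply the worst possible phases.

\subsection{Proof of Lemma \ref{L:Gamma}}

(i) As $s\to0$, we have $G(s)=I-s\diag(\mathsf d)^{-1}B^{-1}+O(s^2)$. Therefore
\[
\sum_{a'}|G_{a,a'}(i\omega)|=1+\frac{|\omega|}{\mathsf d_a}\sum_{a'\ne a}|(B^{-1})_{a,a'}|+O(\omega^2).
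\]
Row $a$ of $B^{-1}$ vanishes off the diagonal exactly when row $a$ of $B$ does. If it does not, the display gives $\Gamma>1$. If it does, the only nonzero entry in row $a$ of $G(s)$ is $B_{a,a}\mathsf d_a/(s+B_{a,a}\mathsf d_a)$, so $\Gamma=1$.

(ii) Let $g_a=\mathsf d_a/(\mathsf d_a+s)$ and write $G(s)w=B\psi$. Then $\psi_a=g_a(w_a-c\sum_{a'}\psi_{a'})$. Solving for $\sum_{a'}\psi_{a'}$ gives
\begin{equation}\label{E:G}
G_{a,a'}(s)=g_a1_{\{a=a'\}}+(1-g_a)\frac{c\,g_{a'}}{1+c\sum_{a''}g_{a''}}.
\end{equation}
At $s=i\omega$ we have $|g_a|^2+|1-g_a|^2=1$. The numbers $1,g_1,\dots,g_K$ lie in one closed quadrant, so $c\sum|g_{a'}|\le\sqrt2\,|1+c\sum g_{a'}|$. The row sum is thus at most $|g_a|+\sqrt2|1-g_a|\le\sqrt3$. For equal rates, $cK|g_a|\le|1+cKg_a|$, and the bound improves to $\sqrt2$. In that case (\ref{E:G}) reads
\[
G_{a,a}(s)=\frac{\kappa+(1+c)s}{(1+s)(\kappa+s)},\qquad G_{a,a'}(s)=\frac{cs}{(1+s)(\kappa+s)}\quad(a'\ne a),
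\]
which gives the formula in (\ref{E:GammaEqual}). The ratio in that formula is at least
\[
\frac{1+\tau\omega(1+\omega^2/\kappa^2)^{-1/2}}{\sqrt{1+\omega^2}}.
\]
Take $\omega=4\tau/\sqrt{17}$. Since $\omega/\kappa\le(\kappa-1)/\kappa^2\le1/4$, this is at least $\sqrt{1+\omega^2}$, which is the lower bound. Finally, for the standard update the ratio at $\omega=1$ tends to $\sqrt2$ as $K\to\infty$. \qed

\subsection{Analysis of the linearized equation}\label{SS:Linear}

We first prove Theorem \ref{T:Threshold}(i). For fixed real phases $\vartheta_{a'}$, the function $\sum_{a'}G^x_{a,a'}(s)e^{i\vartheta_{a'}}$ is analytic in $\re s\ge0$ and vanishes at infinity. The maximum principle therefore gives $\sum_{a'}|G^x_{a,a'}(s)|\le\Gamma(d(x,\cdot),a)$ throughout $\re s\ge0$.

Suppose that $J\phi=s\phi$ with $\re s\ge0$, and let $M=\max_x|\phi(x,a^*(x))|$. Then $\norm w\le\gamma M$, and (\ref{E:Eigen}) gives
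\[
M\le\gamma M\max_x\Gamma(d(x,\cdot),a^*(x)).
\]
So $M=0$, and hence $w=0$ and $\phi=0$. All eigenvalues of $J$ thus have negative real part, and Lemma \ref{L:Transfer}(ii) completes the proof.

Next we construct the problem in Theorem \ref{T:Threshold}(ii). Choose $\omega_0$ with $\gamma\sum_{a'}|G_{a,a'}(i\omega_0)|>1$. This quantity tends to $0$ along the ray $i\omega_0+[0,\infty)$, so it equals $1$ at some $s_0$ with $\re s_0>0$. For suitable phases, $s_0$ is then a root of
\begin{equation}\label{E:Char}
\gamma\sum_{a'}G_{a,a'}(s)e^{i\vartheta_{a'}}=1.
\end{equation}
The left side is not constant in $s$. By Hurwitz's theorem, a root with $\re s>0$ survives small changes in the phases. We may therefore assume that $\vartheta_{a'}=2\pi n_{a'}/n$, where $n$ is prime and the $n_{a'}$ are integers with $1\le n_{a'}\le n-1$.

Let $\mathcal X=\mathbb Z_n$. Action $a'$ moves from $x$ to $x+n_{a'}$ and has reward $1_{\{a'=a\}}$. Then $a$ is the unique optimal action, with $Q^*(x,a)-Q^*(x,a')=1$ for $a'\ne a$. Under $b$, the state chain is irreducible and doubly stochastic. After a constant time change, we thus have $d(x,\cdot)=\mathsf d$ for all $x$. For the root $s$ of (\ref{E:Char}), put
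\[
\phi(x,\cdot)=e^{2\pi ix/n}\,\gamma\,G(s)\big(e^{i\vartheta_{a'}}\big)_{a'} .
\]
Then $\phi(x,a)=e^{2\pi ix/n}$ and (\ref{E:Eigen}) holds. So $J$ has an eigenvalue with positive real part.

\subsection{From instability to almost sure non-convergence}\label{SS:AS}

On the ring just constructed, transitions are deterministic. As long as action $a$ attains every maximum in (\ref{E:Alg}), the error $\phi_k=Q_k-Q^*$ therefore follows the linear recursion
\begin{equation}\label{E:LinRec}
\phi_{k+1}(\zeta)=\phi_k(\zeta)+\alpha_kA_{\zeta,\zeta_k}\big(\gamma\phi_k(x_k',a)-\phi_k(\zeta_k)\big).
\end{equation}
Let $\mathcal E$ be the real spectral subspace of $J$ for the eigenvalues with largest real part. Let $\mathcal E'$ be the complementary spectral subspace.

\begin{lemma}\label{L:Escape}
For almost every trajectory and every $k$, there is a proper linear subspace $\mathcal N_k$ with the following property. If (\ref{E:LinRec}) is started at time $k$ outside $\mathcal N_k$, then along a subsequence $\norm{\phi_m}\to\infty$ and $\operatorname{dist}(\phi_m/\norm{\phi_m},\mathcal E)\to0$.
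\end{lemma}

\begin{proof}
There are numbers $\lambda_1>\lambda_2>\lambda_3>\lambda_4>1$ and a norm $|\cdot|$ such that $|e^Ju|\ge\lambda_1|u|$ on $\mathcal E$ and $|e^Jv|\le\lambda_4|v|$ on $\mathcal E'$. Take window times with $T=1$ and $k_0=k$, and write $\phi_{k_j}=u_j+v_j\in\mathcal E\oplus\mathcal E'$. Lemma \ref{L:Track}, with a fixed action and $r=0$, gives
\[
|u_{j+1}|\ge\lambda_1|u_j|-\epsilon_j(|u_j|+|v_j|),\qquad |v_{j+1}|\le\lambda_4|v_j|+\epsilon_j(|u_j|+|v_j|),
\]
where $\epsilon_j\to0$ does not depend on the starting vector. Choose $j_0$ so that $2\epsilon_j\le\min(\lambda_1-\lambda_2,\lambda_3-\lambda_4)$ for $j\ge j_0$.

From $j_0$ on, the cone $\{|v|\le|u|\}$ is invariant, and inside it $|u_{j+1}|\ge\lambda_2|u_j|$. For a nonzero solution in the cone,
\[
\frac{|v_{j+1}|}{|u_{j+1}|}\le\frac{\lambda_4}{\lambda_2}\frac{|v_j|}{|u_j|}+\frac{2\epsilon_j}{\lambda_2},
\]
so $|v_j|/|u_j|\to0$. A solution that stays outside the cone for all $j\ge j_0$ is $O(\lambda_3^j)$.

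Let $\mathcal N_k$ be the subspace of starting vectors whose solutions are $O(\lambda_3^j)$. Every other solution enters the cone and has the stated properties. The steps are invertible, so some starting vector is mapped to a nonzero point of the cone at time $k_{j_0}$. Hence $\mathcal N_k$ is proper.
\end{proof}

We finish the proof of Theorem \ref{T:Threshold} with a null-set argument, of the kind used in \cite{LSJR} to show that gradient descent avoids saddle points. Given the trajectory, $Q_k$ is the image of $Q_0$ under a bi-Lipschitz map. Since $Q_0$ has a density,
\begin{equation}\label{E:Null}
Q_k-Q^*\notin\mathcal N_k\quad\text{for all $k$, almost surely.}
\end{equation}
If $Q_k\to Q^*$, then $a$ is eventually the only greedy action, and (\ref{E:LinRec}) holds from some time on. By (\ref{E:Null}) and Lemma \ref{L:Escape}, this has probability zero. No other limit is possible, since by Lemma \ref{L:Track} any limit is a stationary point of (\ref{E:ODE}). This proves (ii).

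For (iii), generate the exploration by i.i.d.\ variables, independent of $Q_0$, which say at each step whether to explore and which action to explore with. For each $k$ and $x$, these variables define a trajectory of the fixed policy $b$ started from $x$ at time $k$. Let $\mathcal N_{k,x}$ be its subspace from Lemma \ref{L:Escape}. The iterate $Q_k$ is the image of $Q_0$ under one of finitely many bi-Lipschitz maps, one for each possible history. So, almost surely, $Q_k-Q^*\notin\mathcal N_{k,x}$ for all $k$ and $x$. If $Q_k\to Q^*$, then from some time $k$ on the $\varepsilon$-greedy trajectory coincides with the one for $(k,x_k)$, and we conclude as before. \qed

\subsection{Proof of Theorem \ref{T:Ring}}\label{SS:Ring}

For later use, we allow any discount factor $\beta\in(0,1)$ on the ring. Rescale time so that $d\equiv1$. On the Fourier mode $e^{i\vartheta x}\hat\phi$, with $\vartheta=\pi j/10$ and $\hat\phi\in\mathbb C^2$, the matrix $J$ acts as
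\[
\begin{pmatrix}3/2&1/2\\1/2&3/2\end{pmatrix}
\begin{pmatrix}\beta e^{i\vartheta}-1&0\\ \beta e^{-i\vartheta}&-1\end{pmatrix}.
\]
With $y=1-\beta\cos\vartheta>0$ and $\varsigma=\beta\sin\vartheta$, its characteristic polynomial is
\begin{equation}\label{E:Quad}
s^2+(1+2y-i\varsigma)s+2(y-i\varsigma).
\end{equation}
The roots $s_1,s_2$ of a polynomial $s^2+(p_1+iq_1)s+(p_0+iq_0)$ satisfy
\[
\re s_1\,\re s_2\,|s_1+\bar s_2|^2=p_1^2p_0+p_1q_1q_0-q_0^2,
\]
as one checks by expressing the coefficients through the roots. For (\ref{E:Quad}), the right side is $2\mathcal D$, where
\[
\mathcal D=y(1+2y)^2-\varsigma^2(1-2y).
\]
Moreover $\re s_1+\re s_2=-(1+2y)<0$. So both roots have negative real part if $\mathcal D>0$, and exactly one has positive real part if $\mathcal D<0$.

Since $\varsigma^2\le1-(1-y)^2\le2y$, we have $\mathcal D\ge y(4y^2+8y-1)$ for $y\le1/2$. Also $\mathcal D>0$ for $y>1/2$. Thus
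\begin{equation}\label{E:Stable}
y\ge1/8\ \Longrightarrow\ \mathcal D>0.
\end{equation}
For $j\ne0,\pm1$ modulo $20$, we have $y\ge1-\cos(\pi/5)>1/8$. For $j=0$, we have $\varsigma=0$. These modes are therefore stable for every $\beta$. For $j=\pm1$ and $\beta=0.99$, we have $y=0.05845\ldots$ and $\varsigma^2=0.09359\ldots$, so $\mathcal D<0.074-0.082<0$. Subsection \ref{SS:AS} now shows that $Q_k$ almost surely has no limit.

It remains to consider the greedy actions. The space $\mathcal E$ consists of the vectors $\re(\xi e^{i\pi x/10}\hat\phi)$, $\xi\in\mathbb C$, where $\hat\phi$ is the eigenvector of the unstable root $s$. By (\ref{E:Eigen}), $\hat\phi_1\neq0$. Subtracting the two rows of the eigenvalue equation gives $(1+s)(\hat\phi_1-\hat\phi_2)=2i\varsigma\hat\phi_1\ne0$. For every nonzero $\psi\in\mathcal E$, the function $\psi(\cdot,1)-\psi(\cdot,2)$ is thus nonzero with mean zero, so it is negative somewhere.

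Suppose that $Q_m(x,1)\ge Q_m(x,2)$ for all $x$ and all large $m$. Then (\ref{E:LinRec}) eventually holds, and $\phi_m(x,1)-\phi_m(x,2)\ge-1$. Outside a null event, (\ref{E:Null}) and Lemma \ref{L:Escape} provide a limit point $\psi\in\mathcal E$ of $\phi_m/\norm{\phi_m}$ with $\psi(\cdot,1)\ge\psi(\cdot,2)$. This is a contradiction. \qed

\section{Proof of Divergence to Infinity}\label{S:Infinity}

We prove Theorem \ref{T:Infinity} in this section. We add one state to the ring. The maximum at that state turns the oscillation on the ring into a steady increase of the values, which keeps action $1$ greedy on the ring however large the oscillation becomes. We analyze the ODE with $\gamma=1$ in Subsections \ref{SS:Coordinates} and \ref{SS:Cone}, and we pass to $\gamma<1$ and to the algorithm in Subsection \ref{SS:Perturb}.

\subsection{Construction of the problem}\label{SS:Coordinates}

Let $\vartheta=\pi/10$, and let $\sigma(\beta)$ be the largest real part of a root of (\ref{E:Quad}). It is continuous in $\beta$, negative at $7/8$ by (\ref{E:Stable}), and positive at $0.99$. Let $\beta_0$ be its last zero in this interval. For $\beta\in[\beta_0,0.99]$, one root is $\sigma+i\omega$ with $\sigma\ge0$, and the other has negative real part. We have $\omega\ne0$, because for real $s\ge0$ the imaginary part of (\ref{E:Quad}) is $-\varsigma(s+2)\ne0$. Until $\beta$ is fixed, all constants are uniform over this compact interval. Put $q=1-\beta$.

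The states are $\mathbb Z_{20}\cup\{o\}$, and all rewards are zero.
\begin{itemize}
\item At $x\in\mathbb Z_{20}$, action $1$ leads to $x+1$ with probability $\beta$ and to $o$ with probability $q$.
\item At $x\in\mathbb Z_{20}$, action $2$ leads to $x-1$ with probability $\beta$ and to $\dagger$ with probability $q$.
\item At $o$, actions $1$ and $2$ lead to $x\in\mathbb Z_{20}$ with probabilities $\frac1{20}(1+\cos\vartheta x)$ and $\frac1{20}(1-\cos\vartheta x)$.
\end{itemize}
Episodes restart uniformly on the ring. Under uniform exploration, the state chain is irreducible and invariant under rotations. After rescaling time, $d=1$ on the ring and $d=\lambda$ at $o$. Here $\lambda=10q$ under (G) and $\lambda=1$ under (L).

Let $\mathcal R$ be the open cone on which $h(x,1)>h(x,2)$ for all $x\in\mathbb Z_{20}$. Consider (\ref{E:ODE}) with $\gamma=1$ and with the maxima at ring states replaced by evaluation at action $1$. This \emph{modified equation} agrees with (\ref{E:ODE}) on $\mathcal R$.

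Write $h(o,1)=m+z$ and $h(o,2)=m-z$, so that the maximum at $o$ is $m+|z|$. Let $\bar h_a$ be the average of $h(\cdot,a)$ over the ring. Set $\tilde h(x,a)=h(x,a)-\bar h_a$, $w_1=m-\bar h_1$ and $w_2=\beta\bar h_1-\bar h_2$. Then $\tilde h$ solves the linear equation of Subsection \ref{SS:Ring} with discount factor $\beta$, and
\begin{equation}\label{E:Hub}
\dot z=\lambda\Big(\frac1{20}\sum_x\tilde h(x,1)\cos\vartheta x-z\Big),\qquad
\dot m=-2\lambda w_1,\qquad
\dot{\bar h}=B\begin{pmatrix}q(w_1+|z|)\\ w_2\end{pmatrix}.
\end{equation}

The pair $(\tilde h,z)$ solves an autonomous linear system. It has the simple eigenvalues $\sigma\pm i\omega$, and all its other eigenvalues have negative real part. The eigenvector for $\sigma+i\omega$ has $z$-component $\lambda\hat\phi_1/(2(\lambda+\sigma+i\omega))\ne0$. Let $\Psi$ be this eigenvector, normalized to have $z$-component $1$. We write
\[
(\tilde h,z)=\re(\xi\Psi)+\nu,\qquad \xi\in\mathbb C,
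\]
with $\nu$ in the stable subspace. Then $\xi_t=e^{(\sigma+i\omega)t}\xi_0$, the vector $\nu_t$ decays exponentially, and $|z-\re\xi|\le\norm\nu$.

From (\ref{E:Hub}), the vector $w=(w_1,w_2)$ satisfies
\[
\dot w=Mw+|z|f,\qquad
M=\begin{pmatrix}-2\lambda-\frac32q&-\frac12\\[2pt] \frac{3\beta-1}2q&-\frac{3-\beta}2\end{pmatrix},\qquad
f=q\begin{pmatrix}-\frac32\\[2pt] \frac{3\beta-1}2\end{pmatrix}.
\]
The matrix $M$ has negative trace and positive determinant, so it is stable. For the last coordinate, we apply $B^{-1}$ to cancel the coupling between actions, as is done in the Lyapunov function of \cite{SS}. Define
\[
\ell=(B^{-1}\bar h)_1+\frac q{2\lambda}m
=\Big(\frac{3-\beta}4+\frac q{2\lambda}\Big)\bar h_1+\frac q{2\lambda}w_1+\frac14w_2 .
\]
By (\ref{E:Hub}), $\dot\ell=q|z|$. The variables $(\xi,\nu,w,\ell)$ are linear coordinates for $h$. Since $\bar h_1-\bar h_2=q\bar h_1+w_2$, there is a constant $c_1>0$ such that, when $\ell\ge0$,
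\begin{equation}\label{E:Gap}
h(x,1)-h(x,2)\ge c_1\ell-C\big(|\xi|+\norm\nu+\norm w\big)\qquad\text{for all }x\in\mathbb Z_{20}.
\end{equation}

\subsection{An expanding cone}\label{SS:Cone}

For $\beta>\beta_0$, define the continuous, positively homogeneous functions
\[
\mathsf w(\xi)=\int_0^\infty\big|\re(e^{-(\sigma+i\omega)s}\xi)\big|\,e^{Ms}f\,ds,\qquad
\mathsf l(\xi)=q\int_0^\infty\big|\re(e^{-(\sigma+i\omega)s}\xi)\big|\,ds .
\]
Then $(\xi_t,0,\mathsf w(\xi_t),\mathsf l(\xi_t))$ solves the modified equation. We have $\norm{\mathsf w(\xi)}\le C|\xi|$. Splitting the second integral into half-periods gives
\[
\mathsf l(\xi)\ge\frac{2q|\xi|}{|\omega|}\sum_{j\ge1}e^{-\sigma\pi j/|\omega|}.
\]
As $\beta\downarrow\beta_0$, we have $\sigma\to0$, while $\omega$ tends to a nonzero limit. So $\mathsf l(\xi)/|\xi|\to\infty$ uniformly in $\xi\neq0$. By (\ref{E:Gap}), we can fix $\beta>\beta_0$ such that all these solutions with $\xi_0\ne0$ lie in $\mathcal R$.

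Let $\Delta=(\nu,\,w-\mathsf w(\xi),\,\ell-\mathsf l(\xi))$. Along the modified equation, the last two components of $\Delta$ are driven by $|z|-|\re\xi|$. This forcing is bounded by $\norm{\nu_t}$, which decays exponentially. Hence $\norm{\Delta_t}\le C_1\norm{\Delta_0}$ for all $t\ge0$, with a constant $C_1\ge1$. Define the cones
\[
\mathcal U_\delta=\{h:\xi\ne0,\ \norm\Delta\le\delta|\xi|\}.
\]
Their sections $\{|\xi|=1\}$ are compact and $\mathcal R$ is open, so we can choose $\delta>0$ with $\mathcal U_{C_1\delta}\subset\mathcal R$. A solution of the modified equation that starts in $\mathcal U_\delta$ satisfies
\[
\norm{\Delta_t}\le C_1\delta e^{-\sigma t}|\xi_t|.
\]
It therefore stays in $\mathcal R$ and solves (\ref{E:ODE}) with $\gamma=1$. Denote the flow of that equation by $\Phi^1$, and choose $T$ with $e^{\sigma T}\ge3C_1$. Then $\Phi^1_T$ maps $\mathcal U_\delta$ into $\mathcal U_{\delta/3}$ and at least triples $|\xi|$. By compactness and homogeneity, there is an $\epsilon>0$ such that
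\begin{equation}\label{E:Robust}
h\in\mathcal U_\delta,\quad\norm{h'-\Phi^1_T(h)}\le2\epsilon\norm h
\quad\Longrightarrow\quad h'\in\mathcal U_\delta,\quad|\xi(h')|\ge2|\xi(h)|.
\end{equation}

\subsection{Combining the estimates}\label{SS:Perturb}

The vector fields with discount factors $\gamma$ and $1$ differ by at most $C(1-\gamma)\norm h$. By Gronwall's inequality, we can fix $\gamma<1$ such that $\norm{\Phi_T(h)-\Phi^1_T(h)}\le\epsilon\norm h$ for all $h$.

For almost every trajectory, there is a $j_0$ such that the errors of Lemma \ref{L:Track} satisfy $e_{k_j}\le\epsilon$ for $j\ge j_0$. Recall that $r=0$. If $Q_{k_{j_0}}\in\mathcal U_\delta$, then (\ref{E:Robust}) applies to every later window, and $\norm{Q_{k_j}}\to\infty$. Since $\norm{\Phi_t(h)}\ge e^{-CT}\norm h$ for $t\le T$, Lemma \ref{L:Track} shows that the iterates between window times also tend to infinity.

The cone $\mathcal U_\delta$ has nonempty interior. By Lemma \ref{L:Transfer}(i), so does the set of $Q_0$ for which $Q_{k_{j_0}}\in\mathcal U_\delta$. This set has positive probability for almost every trajectory, and Fubini's theorem completes the proof. \qed

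\section{Proof of Global Convergence}\label{S:Global}

\subsection{Reduction to solutions bounded in the past}

Let $\mathcal S$ be the set of maps $S$ of $\mathbb R^{\mathcal X\times\mathcal A}$ that are $\gamma$-Lipschitz in the maximum norm and satisfy $S(0)=0$. The error $\phi=h-Q^*$ solves
\begin{equation}\label{E:S}
\dot\phi=AD(S(\phi)-\phi)
\end{equation}
with $S(\phi)=\mathcal T(Q^*+\phi)-Q^*$, which belongs to $\mathcal S$.

\begin{lemma}\label{L:Ancient}
Suppose that, for every $S\in\mathcal S$, the only bounded solution of (\ref{E:S}) on $(-\infty,0]$ is zero. Then there are constants $C,c_2>0$ such that every solution satisfies $\norm{\phi_t}\le Ce^{-c_2t}\norm{\phi_0}$.
\end{lemma}

\begin{proof}
We claim that there is a $T$ such that $\norm{\phi_T}\le\frac12\sup_{[0,T]}\norm\phi$ for every $S\in\mathcal S$ and every solution. Suppose not. The set $\mathcal S$ is invariant under the rescalings $S\mapsto S(\rho\,\cdot)/\rho$. So there are $S_n\in\mathcal S$ and solutions $\phi^n$ on $[-n,0]$ with $\sup\norm{\phi^n}=1$ and $\norm{\phi^n_0}>1/2$. Both families are uniformly Lipschitz. By the Arzel\`a--Ascoli theorem, a subsequence converges to a nonzero bounded solution on $(-\infty,0]$ for some $S\in\mathcal S$. This contradiction proves the claim.

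Let $M_j=\sup_{[jT,(j+1)T]}\norm\phi$. The claim, applied to time shifts of $\phi$, gives $M_{j+1}\le\frac12\max(M_j,M_{j+1})$. Hence $M_{j+1}\le M_j/2$. Finally, $M_0\le e^{CT}\norm{\phi_0}$.
\end{proof}

In the rest of this section, $\phi$ is a bounded solution of (\ref{E:S}) on $(-\infty,0]$. It is Lipschitz in time. By Lemmas \ref{L:Ancient} and \ref{L:Transfer}(ii), it suffices in each case to show that $\phi=0$.

\subsection{Proof of Theorem \ref{T:Global}(i)}

Let $d_x$ be the common rate at state $x$. Variation of constants gives
\[
\phi_t(x,\cdot)=\int_0^\infty Be^{-Bs}\,S(\phi_{t-s/d_x})(x,\cdot)\,ds,\qquad
Be^{-Bs}=e^{-s}I+\frac{\kappa e^{-\kappa s}-e^{-s}}K\one\one^\top .
\]
Each diagonal entry of $Be^{-Bs}$ is positive and has integral $1$. Each off-diagonal entry has integral $0$ and changes sign once, so its $L^1$ norm is
\[
\frac2K\max_{s\ge0}(e^{-s}-e^{-\kappa s})=\frac2K\Big(1-\frac1\kappa\Big)\kappa^{-1/(\kappa-1)}.
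\]
Thus $\sup\norm\phi\le\gamma\Lambda\sup\norm\phi$, and $\phi=0$. \qed

\subsection{An estimate on increments}

To reach the order $\sqrt{1-\gamma}$, we estimate the increments of $\phi$ in time. The shared part of the update is proportional to the Bellman residual, which is small when $\phi$ varies slowly. Comparing a trajectory with itself at two times is the device behind the known rates for Krasnosel'ski\u{\i}--Mann iterations \cite{BaillonBruck,CSV}; see \cite{BCP} for the version with errors. We adapt it to errors that are proportional to the residual itself.

\begin{lemma}\label{L:Increments}
Let $\varphi,g,f$ be bounded continuous vector functions on $(-\infty,0]$ with $\dot\varphi=g-\varphi+f$. Suppose that $\norm{f_t}\le F$ and $\norm{g_t-g_{t'}}\le\Omega(|t-t'|)$. Let $U,W$ be independent exponential random variables with mean $1$. Then, for $s\ge0$ and $t+s\le0$,
\begin{align}
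\norm{g_t-\varphi_t}&\le\E\,\Omega(W)+F,\label{E:Inc1}\\
\norm{\varphi_{t+s}-\varphi_t}&\le\E\big[\Omega(s-U+W)1_{\{U<s\}}\big]+2F(1-e^{-s}).\label{E:Inc2}
\end{align}
\end{lemma}

\begin{proof}
By boundedness, $\varphi_t=\E[g_{t-W}+f_{t-W}]$. Hence $\norm{g_{t+u}-\varphi_t}\le\E\,\Omega(u+W)+F$ for $0\le u\le-t$. The case $u=0$ is (\ref{E:Inc1}). For (\ref{E:Inc2}), insert this bound into
\[
\varphi_{t+s}-\varphi_t=\int_0^se^{-u}\big(g_{t+s-u}-\varphi_t+f_{t+s-u}\big)\,du.\qedhere
\]
\end{proof}

\subsection{Proof of Theorems \ref{T:General} and \ref{T:Global}(ii)}

Rescale time so that the largest entry of $\tilde D=\diag(A_{\zeta,\zeta}d(\zeta))$ is $1$. Then $AD=(I+E)\tilde D$, where $E$ has zero diagonal and operator norm $\eta$. The map $\tilde S=I+\tilde D(S-I)$ is $(1-\mu^2)$-Lipschitz. With $R_t=\tilde S(\phi_t)-\phi_t$, equation (\ref{E:S}) becomes
\[
\dot\phi=\tilde S(\phi)-\phi+ER .
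\]
Define
\[
\bar R=\sup_{t\le0}\norm{R_t},\qquad F=\eta\bar R,\qquad
M=\sup_{s>0,\ t+s\le0}\frac{\norm{\phi_{t+s}-\phi_t}}{1-e^{-\mu s}}.
\]
The number $M$ is finite because $\phi$ is bounded and Lipschitz. Apply Lemma \ref{L:Increments} with $g=\tilde S(\phi)$ and $\Omega(s)=(1-\mu^2)M(1-e^{-\mu s})$. Since $\E\,\Omega(u+W)=M[1-\mu^2-(1-\mu)e^{-\mu u}]$, we obtain
\begin{align*}
\bar R&\le\mu(1-\mu)M+F,\\
\norm{\phi_{t+s}-\phi_t}&\le M(1-e^{-\mu s})+(2F-\mu^2M)(1-e^{-s}).
\end{align*}
Suppose that $2F<\mu^2M$. As $1-e^{-s}\ge1-e^{-\mu s}$, the second line would give $M\le M-(\mu^2M-2F)$, which is impossible. So $M\le2F/\mu^2$, and the first line yields
\[
\bar R\le\frac{2-\mu}\mu F=\frac{2-\mu}\mu\,\eta\,\bar R .
\]
If $\eta<\mu/(2-\mu)$, then $\bar R=0$. Each $\phi_t$ is then a fixed point of the contraction $\tilde S$, so $\phi=0$. This proves Theorem \ref{T:General}.

For $B=I+c\one\one^\top$, we have $\eta=(K-1)c/(1+c)=\tau/(1-\tau)$. The condition on $\eta$ becomes $\tau<\mu/2$, which is Theorem \ref{T:Global}(ii). \qed

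\subsection{Proof of Theorem \ref{T:Global}(iii)}

The states may now be updated at very different rates, so we use a modulus of continuity that is invariant under changes of time scale. Let $\varrho=1-1/L\in[\frac12,1)$ and
\[
M=\sup_{s>0,\ t+s\le0}s^{-\varrho}\norm{\phi_{t+s}-\phi_t}<\infty .
\]
Fix a state $x$ and rescale time so that $(1+c)d_x=1$. This multiplies $M$, and the corresponding seminorm of $\varphi=\phi(x,\cdot)$, by the same factor. With $g=S(\phi)(x,\cdot)$, we have $\dot\varphi=g-\varphi+f$, where $\norm{f_t}\le\eta\norm{g_t-\varphi_t}$ and $\eta=\tau/(1-\tau)$.

Apply Lemma \ref{L:Increments} with $\Omega(s)=\gamma Ms^\varrho$ and $F=\eta\sup_t\norm{g_t-\varphi_t}$. Since $\E W^\varrho\le1$, (\ref{E:Inc1}) gives $F\le\gamma M\eta'$, where
\[
\eta'=\frac\eta{1-\eta}=\frac\tau{1-2\tau}\le\frac1{60}\sqrt{\frac{1-\gamma}L}.
\]
Let $Z=s^{-1}(s-U+W)1_{\{U<s\}}$ and $\chi=\min(1,1/s)$. As $1-e^{-s}\le(\chi s)^\varrho$, (\ref{E:Inc2}) gives
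\begin{equation}\label{E:Holder}
s^{-\varrho}\norm{\varphi_{t+s}-\varphi_t}\le\gamma M\big(\E Z^\varrho+2\eta'\chi^\varrho\big).
\end{equation}

Direct integration gives $\E Z=1$. Therefore $1-\E Z^\varrho=\E\psi(Z)$, where $\psi(z)=1+\varrho(z-1)-z^\varrho\ge0$. We bound this expectation from below in two cases.
\begin{itemize}
\item If $s<1$, then $Z=0$ with probability at least $1/e$, and $\psi(0)=1/L$.
\item If $s\ge1$, then $Z\ge1+\chi$ on the event $\{U<1,W>2\}$, which has probability greater than $1/12$. The function $\psi$ increases on $[1,\infty)$, and $\psi''\ge1/(8L)$ on $[1,2]$. So $\psi(Z)\ge\chi^2/(16L)$ on this event.
\end{itemize}
In both cases, $\E Z^\varrho\le1-\chi^2/(200L)$.

Next, $(1-\gamma)^{-1/L}\le e$, which implies $\chi^\varrho\le e\max(\chi,1-\gamma)$. The bracket in (\ref{E:Holder}) is thus at most
\[
1-\frac{\chi^2}{200L}+2e\eta'\chi+2e\eta'(1-\gamma)
\le1+200e^2L\eta'^2+2e\eta'(1-\gamma)\le2-\gamma .
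\]
Returning to the original time scale and taking the maximum over $x$, we find $M\le\gamma(2-\gamma)M$. Since $\gamma(2-\gamma)<1$, we have $M=0$. So $\phi$ is a stationary point of (\ref{E:S}), and $\phi=0$. \qed

\section{Conclusion}\label{S:Conclusion}

The convergence theorem for tabular Q-learning does not extend to the dueling parametrization, or to any other non-diagonal positive definite coupling of the actions. The iterates can fail to converge with probability one, and they can tend to infinity. The limit ODE gives the exact worst-case threshold $1/\Gamma$ for stability of the Bellman solution. It also shows that the safe amount of sharing has order $\sqrt{1-\gamma}$ with local clocks. With a global clock and uniform exploration, the same holds up to the square root of a logarithm.

We have not determined the exact threshold for global convergence. For the standard update with balanced rates it lies between $1/\Lambda$ and $1/\Gamma$, and we do not know whether a stable Bellman solution can coexist with another attractor in that range. It is also open whether the logarithm in Theorem \ref{T:Global}(iii) is needed. Finally, our results concern the online update, and the effect of a target network on the threshold remains to be studied.

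\end{document}
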